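# An Atlas from Anonymous Choices

Claude

*Autonomous unpublished manuscript*

How many geometries a pooled table of triplet judgments identifies

Research paper | January 2027

## Abstract

People who disagree about what resembles what can contribute to the same table of similarity judgments. This paper determines when the table alone identifies their separate geometries. Each of several minds places $n$ stimuli in its own Euclidean space and chooses the most similar pair in a triple by a softmax of negative squared distances. Only the population average of these probabilities is observed. The table has $M=n(n-1)(n-2)/3$ free entries. A mind of dimension $r$, together with its population share, has $c(r)=nr-\binom{r+1}{2}+1$ parameters, called its cost.

Suppose every mind has dimension between $1$ and $n/20$, and let $C$ be the total cost. If $C\le M$, almost every population is the only population of cost at most $C$ that produces its table. The number of minds, their shares, their dimensions and their geometries up to isometry are then all identified, and at most $4C$ suitably chosen triples suffice. If $C\ge M+2$, almost every population has a continuum of rivals. At $C=M+1$ the ambiguity is almost always finite. For $C\le M$, a least-cost estimator recovers almost every population from finitely many responses at the parametric rate, with constants depending on the population.

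**Keywords:** triplet choice; individual differences; mixture identifiability; multidimensional scaling; matroid packing

## The claim to be checked

**For generic minds of dimension between $1$ and $n/20$, the exact pooled probabilities determine the cheapest population that explains them whenever the table has more free entries than the population has free parameters.** No two responses need be known to come from the same person. The minds need share no axes, features or dimension.

## Prologue: A tally with the names removed

Picture forty objects in a museum, shown three at a time. Each visitor points to the two that seem most alike and leaves. Some visitors attend to shape, some to use, and some to qualities nobody has named. The museum keeps only the tally.

A single map fitted to that tally may describe nobody. One might expect the individual maps to have vanished with the names. That would be correct if choice probabilities were affine in squared distances, because the tally would then depend only on the average squared distances.

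Under the softmax law much more survives. With forty objects, exact pooled probabilities determine 253 generic planar maps and the share of visitors using each. They do not determine 254.

### What this paper claims

**Established.** For one mind and a connected design, triplet probabilities fix squared distances up to a common offset, and a dimension cap below $n-1$ removes the offset [1]. Two-component logit mixtures are generically identifiable from small menus [5–7].

**Proved here.** The threshold stated in the abstract, the sparse designs, and a finite-response guarantee. All three concern almost every population whose dimensions lie between $1$ and $n/20$. Uniqueness holds against all rivals of no greater cost, whatever their number of minds and their dimensions.

**Frontier conjecture.** For large $n$, the same threshold holds for all dimensions from $1$ to $n-2$.

**Not claimed.** Identification of every population, uniqueness at $C=M+1$, an efficient algorithm, a practical sample size, or any empirical finding about people.

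## From one map to a population of maps

*Qualia-Space Models* [1] aims at an atlas of the ways different minds divide the world. Its identification theorem supplies one sheet and assumes a common response model. The paper warns that an average over people who sort by shape and people who sort by use may fit neither group, and it leaves heterogeneity for separate analysis.

The difficulty is an old one. Ashby, Maddox and Lee showed that averaging can change the apparent structure of similarity data [2]. Individual-differences scaling avoids averaging, but needs data indexed by person and a shared set of axes [3]. Amid and Ukkonen give an algorithm for fitting several maps to one collection of triplets [4]. The question here is when pooled data determine such maps, and how many of them.

## Earlier mixture theorems and the closest methods

For unlinked choices from menus of two or three items, the closest results known to me concern two components. Chierichetti, Kumar and Tomkins treat equal shares [5], and Tang treats unequal shares [6]. Zhang, Zhang, Loh and Liang prove generic identifiability from three-item menus alone [7]. Results for more components use several comparisons from one person or complete rankings [8]. Here the number of components reaches order $n^2/r$, each component is an unknown Euclidean geometry, and the dimensions are recovered too.

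A parameter count does not by itself prove identification. For sums of powers, deciding when it is even locally correct is the Alexander–Hirschowitz theorem, which has exceptions [9]. Massarenti and Mella derive identifiability for projective varieties with nondegenerate Gauss map, given local identifiability with one extra component [10]. Our model is transcendental, its local identifiability has to be proved, and at the threshold there is no room for an extra component.

Three ideas are borrowed. The passage from first and second derivatives to global uniqueness adapts the contact-locus and Hessian criteria for tensors [11]. Reducing a rank computation to a packing problem is in the spirit of Draisma [12]. Bounding rank by adding vertices at random has a precedent in rigidity theory [13]. The new ingredients are the degeneration at the triples through one stimulus, the exact packing, and a sign argument that reaches the last admissible mind.

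# Typed populations and their cost

**Orientation.** This part defines the model and names two conditions on derivatives. Most of the paper proves that they hold. The last part shows that they force uniqueness.

Let $\mathcal T$ be the set of triples of $\{1,\dots,n\}$. A *mind of dimension $r$* is a configuration $X=(x_1,\dots,x_n)$ that affinely spans $\mathbb R^r$. It chooses the pair $e$ from the triple $T$ with probability

$$p_X(e\mid T)=\frac{U_e}{s_T},\qquad U_e=\exp(-w_e),\qquad w_{ab}=\|x_a-x_b\|^2,\qquad s_T=\sum_{e\subset T}U_e .$$

This is the law of [1] at unit temperature. An unknown personal temperature only rescales the corresponding configuration.

| Symbol | Type and meaning |
|---|---|
| $z=(\pi_k,X_k)_{k\le K}$ | A *population*: minds with positive shares summing to one. |
| $p_z=\sum_k\pi_kp_{X_k}$ | Its *pooled table*. |
| $(r_1,\dots,r_K)$ | Its *type*, called *admissible* if $1\le r_k\le n/20$ for all $k$. |
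| $D(r)=nr-\binom{r+1}2$ | Parameters of one geometry, strictly increasing for $0\le r\le n-1$. |
| $C=\sum_kc(r_k)$ | The *cost*, where $c(r)=D(r)+1$. There are $C-1$ free parameters. |
| $M=2\binom n3$ | Free entries in the complete table. |
| $\mathcal D\subseteq\mathcal T$ | A *design*: the observed triples. |

Two populations are *equivalent* if they differ by reordering the minds and applying an isometry to each. "Almost every" refers to Lebesgue measure on the shares and configurations of a fixed type.

## Coordinates and regularity

Every configuration in $\mathbb R^r$ is congruent to one in the linear space

$$\Theta_r=\{X:\ x_i\in\operatorname{span}(e_1,\dots,e_{i-1})\text{ for }i\le r\},\qquad \dim\Theta_r=D(r).$$

Call $X$ *framed* if its first $r+1$ points are affinely independent. The representatives of a framed configuration in $\Theta_r$ differ only by coordinate signs. At such a representative, $\Theta_r$ is complementary to the *trivial velocities* $\xi_i=b+Sx_i$, with $S$ skew-symmetric.

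For calculations, allow arbitrary positive shares and record their sum. The populations of one type then form an open set $\Omega\subset\mathbb R^C$. A set invariant under isometries and common rescaling of shares is null in $\Omega$ exactly when it is null in the original sense.

Let $H_T$ be the plane of vectors indexed by the three pairs in $T$ whose entries sum to zero. Put $H^0=\bigoplus_{T\in\mathcal D}H_T$ and $H=\mathbb R\oplus H^0$. The observation is

$$\Phi(z)=\sum_k\pi_kP(X_k)\in H,\qquad P(X)=\Big(1,\ \big(p_X(\cdot\mid T)-\tfrac13\big)_{T\in\mathcal D}\Big).$$

Write $P_k$, $P_k'[\xi]$ and $P_k''[\xi,\zeta]$ for $P$ and its first two derivatives at $X_k$, where $\xi,\zeta\in\Theta_{r_k}$. In a list of vectors, $\xi$ runs over a fixed basis. Call $z$ *$\mathcal D$-regular* if all its minds are framed and the following hold.

- **(R1)** The $C$ vectors $P_k$, $P_k'[\xi]$ are linearly independent. Their span $W(z)$ is the image of $d\Phi(z)$.
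- **(R2)** For each $k$, if $P_k''[\xi,\zeta]\in W(z)$ for all $\zeta$, then $\xi=0$.

Together these are full-rank conditions on matrices analytic in the configurations. So if one regular population exists, the regular populations of that type form an open set with null complement.

## Freeing the exponential weights

A velocity $\xi$ changes squared distances at the rates

$$h_{ab}(\xi)=2(x_a-x_b)\cdot(\xi_a-\xi_b),$$

and changes $U_e$ at the rate $-U_eh_e(\xi)$. Hence $P$, $P'$ and $P''$ are rational expressions in $X$ and $U$. The next statement lets us test these expressions at arbitrary real $U$, including negative values unrelated to $X$.

**Proposition 1** (Free weights)**.** *Let $R$ be a nonzero polynomial in $X_k\in\Theta_{r_k}$ and independent variables $U_e^k$, for $k\le K$. After the substitution $U^k_e=\exp(-w_e(X_k))$, it is nonzero almost everywhere.*

*Proof.* The quadratic forms $w_{ab}$ are linearly independent on $\Theta_r$ for $r\geq1$. Indeed, a relation extends to all configurations by congruence, and only $w_{ab}$ contains $x_a\cdot x_b$.

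The substituted function is therefore a finite sum $\sum_\nu R_\nu(X)\exp(-q_\nu(X))$, with nonzero polynomials $R_\nu$ and distinct quadratic forms $q_\nu$. Choose $X$ at which all $R_\nu$ are nonzero and all $q_\nu$ differ. Along $\lambda X$, as $\lambda\to\infty$, the term with the least $q_\nu(X)$ dominates. The function is thus analytic and not identically zero. □

# What the triples through one stimulus can measure

**Orientation.** Near a zero of the denominator $s_T$, a mind's derivatives concentrate on the triple $T$. We will make the denominators vanish on all triples through one stimulus, the mind's centre. Each triple has two free entries and so can serve two minds. This part proves that the triples can be shared out with no waste.

Fix a dimension $1\le r\le n/20$ and a centre $v$. Identify the *star* $\mathcal S_v=\{T\in\mathcal T:v\in T\}$ with the edges of the complete graph on the other $n-1$ stimuli. Given positive numbers $t_a$, $a\ne v$, attach to $T=\{v,a,b\}$ the linear form on velocities

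$$\ell_T=t_ah_{va}+t_bh_{vb}-(t_a+t_b)h_{ab}. \tag{1}$$

For $G\subseteq\mathcal S_v$, let $\rho(G)$ be the rank of $\{\ell_T:T\in G\}$ when the coordinates of $X$ and $t$ are algebraically independent. This matroid rank is invariant under permutations fixing $v$. It is at least the rank at any special or limiting choice of $X$ and $t$.

**Proposition 2** (Ranks in a star)**.**

*(a) If $a$ is isolated in $G$, adding $j\le r$ edges at $a$ raises $\rho$ by $j$.*

*(b) The complete graph on $q\ge2r+1$ stimuli other than $v$ has rank $D(r)-(n-1-q)r$. In particular, $\rho(\mathcal S_v)=D(r)$.*

*Proof.* (a) The old forms do not involve $\xi_a$. At $x_a=x_v=0$, the coefficient of $\xi_a$ in $\ell_{vab}$ is $2(t_a+t_b)x_b$. Any $j\le r$ of these vectors are generically independent.

(b) The forms involve $(q+1)r$ velocity coordinates and vanish on the trivial velocities, which have dimension $\binom{r+1}2$. This gives the upper bound.

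For the lower bound, label the centre $0$ and the other stimuli $1,\dots,q$. Divide (1) by $t_a+t_b$, put $t_a=\lambda^a$, and let $\lambda\to\infty$. The forms become $h_{0b}-h_{ab}$ for $a<b$. Let $x_0,\dots,x_r$ be a simplex, and put $x_b=x_{b\bmod(r+1)}$ for larger $b$.

Suppose these forms vanish on $\xi$. Each $b\ge r+1$ coincides with an earlier point $a$, for which $h_{ab}=0$. Hence $h_{ab}=0$ for every $a<b$. So $h$ vanishes on all pairs meeting $\{r+1,\dots,2r+1\}$. Those points form a simplex, on which $\xi$ therefore agrees with a trivial velocity. Subtract that velocity. Every other point $a$ then satisfies $(x_a-x_b)\cdot\xi_a=0$ for all $b$ in the simplex, so $\xi_a=0$. The kernel consists of the trivial velocities. □

A mind has a share as well as a geometry. We therefore also use the matroid rank

$$\rho^+(G)=\min\{|G|,\ \rho(G)+1\},$$

the union of $\rho$ with the uniform matroid of rank one. Its bases are the sets of $D(r)+1$ triples whose forms have rank $D(r)$. Part (a) holds for $\rho^+$. For $q\ge2r+2$, the complete graph in (b) has more edges than its rank, so (b) holds for $\rho^+$ with $D(r)+1$ in place of $D(r)$.

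## A subset of a star has surplus rank

**Proposition 3** (Variation of local densities)**.** *Let a family contain a fraction $g$ of the $j$-element subsets of a finite set, and a fraction $g_a$ of those containing $a$. The mean of $g_a$ is $g$, and its variance is at most $g(1-g)/j$.*

*Proof.* The mean follows by double counting. Let $\sigma^2$ be the variance, let $S$ be a uniform $j$-set, and put $Y=\sum_{a\in S}(g_a-g)$. The covariance of $Y$ with the indicator of the family is $j\sigma^2$. Sampling without replacement gives $\operatorname{Var}Y\le j\sigma^2$. By Cauchy–Schwarz, $j^2\sigma^4\le g(1-g)\,j\sigma^2$. □

**Proposition 4** (Surplus rank)**.** *Let $\tilde\rho$ be $\rho$ or $\rho^+$, and let $d=\tilde\rho(\mathcal S_v)$. If $G$ contains a fraction $g$ of $\mathcal S_v$, then*

$$\tilde\rho(G)\ \ge\ d\left(g+\tfrac38\,g(1-g)\right).$$

*Proof.* Choose a uniform set $A$ of $2r+2$ stimuli other than $v$. There remain $N=n-2r-3$ others. Proposition 2(a) gives

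$$\tilde\rho(G)\ge\tilde\rho(G[A])+\sum_{a\notin A\cup\{v\}}\min\{r,\deg_G(a,A)\}.$$

A basis of the complete graph on $2r+2$ vertices has $d-Nr$ edges. Under a uniform relabeling, each of its edges lies in $G$ with probability $g$. So the first term has expectation at least $(d-Nr)g$.

Since $|A|\ge2r$, each summand is at least $r\min\{1,2\deg_G(a,A)/|A|\}$. This is at least $r$ times the probability that $a$ is adjacent to one or both of two distinct random members $b,b'$ of $A$. When $a$ is also random, $(a,b,b')$ is a uniform triple of distinct vertices. Both edges lie in $G$ with probability at most the mean of $g_a^2$, which is at most $g^2+g(1-g)/2$ by Proposition 3. At least one therefore lies in $G$ with probability at least $g+g(1-g)/2$.

Taking expectations gives $\tilde\rho(G)\ge dg+\tfrac12Nr\,g(1-g)$. Finally, $N\ge n-5r\ge3n/4$ and $d\le nr$. □

## Sharing the triples among the minds

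Fix an admissible type. Give mind $1$ the matroid $\rho$ for its dimension, and give every other mind the matroid $\rho^+$ for its dimension. Call these rank functions $\rho_k$ and their full ranks $d_k$. Then $\sum_kd_k=C-1$.

**Proposition 5** (Exact packing)**.** *There are centres $v_1,\dots,v_K$ with the following properties.*

*(a) If $C\le M+1$, there are bases $B_k\subseteq\mathcal S_{v_k}$ such that each triple lies in at most two of them.*

*(b) If $C\le M$, then for any prescribed $T_0\in\mathcal S_{v_1}$ such bases exist with $T_0\notin B_1$ and with $T_0$ in at most one other basis.*

*Proof.* Define the load of a centre by $L_v=\sum_{k:v_k=v}d_k$. Assign the minds one at a time, each to a centre of least current load. Any two final loads differ by at most $\Delta=n^2/20$, since every $d_k\le\Delta$.

We use the following form of Edmonds's matroid intersection theorem [14]. Bases using each triple $T$ at most $\kappa(T)$ times exist if and only if

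$$\operatorname{loss}(F):=\sum_k\big(d_k-\rho_k(\mathcal S_{v_k}\setminus F)\big)\ \le\ \sum_{T\in F}\kappa(T)\quad\text{for all }F\subseteq\mathcal T. \tag{2}$$

Let $F$ be nonempty, with density $f$ in $\mathcal T$ and density $f_v$ in $\mathcal S_v$. Then $\sum_vf_v=nf$ and $2|F|=Mf$. Proposition 4 gives

$$\operatorname{loss}(F)\le\sum_vL_vf_v-\tfrac38\sum_vL_vf_v(1-f_v). \tag{3}$$

If all loads are less than $M/n$, this is less than $Mf=2|F|$.

Otherwise the least load satisfies $L_{\min}\ge M/n-\Delta\ge4\Delta$, because $M/n=(n-1)(n-2)/3\ge n^2/4$ for $n\ge20$. Using $f_v-f\le f_v(1-f)$, we get

$$\sum_vL_vf_v-(C-1)f=\sum_v(L_v-L_{\min})(f_v-f)\le\Delta\,nf(1-f).$$

Proposition 3 with $j=3$ gives $\sum_vf_v(1-f_v)\ge\frac23nf(1-f)$. The term subtracted in (3) is therefore at least $\Delta\,nf(1-f)$. Hence $\operatorname{loss}(F)\le(C-1)f$.

In both cases $\operatorname{loss}(F)\le2|F|$ when $C\le M+1$, which proves (a). When $C\le M$ the inequality is strict, so $\operatorname{loss}(F)\le2|F|-1$.

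For (b), delete $T_0$ from the first matroid and lower its capacity to one. The deletion preserves full rank, by Proposition 4 and $d_1<|\mathcal S_{v_1}|$. If $T_0\in F$, the right side of (2) falls by one and the left side is unchanged. If $F$ is nonempty and omits $T_0$, the left side rises by at most one. So (2) still holds. □

# Why the minds cannot imitate one another locally

**Orientation.** The packing makes the first derivatives independent in a limit. For the second derivatives we use parity. The limiting first derivatives depend on the squares of certain parameters, while the limiting second derivatives depend on their cubes. Changing signs alters the second and preserves the first.

**Proposition 6** (Regularity up to the count)**.** *Take an admissible type and the complete design $\mathcal T$. If $C\le M+1$, almost every population satisfies (R1). If $C\le M$, almost every population is regular.*

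*Proof.* **Step 1: the limit.** For each mind choose a configuration $X_k$ and positive numbers $t^k_a$, with all these coordinates algebraically independent. Move $X_k$ into $\Theta_{r_k}$ by an isometry. The forms (1) vanish on trivial velocities, so their restrictions to $\Theta_{r_k}$ still realize $\rho$. Use the centres of Proposition 5.

Consider one mind and omit its index. Given nonzero reals $y_T$ for $T\in\mathcal S_v$, evaluate the rational expressions $P,P',P''$ at

$$U_{va}=t_a,\qquad U_{ab}=-t_a-t_b+\varepsilon/y_{vab}.$$

On the star, $s_T=\varepsilon/y_T$. Off the star, $s_{abc}\to-2(t_a+t_b+t_c)\ne0$ as $\varepsilon\to0$.

For $T=\{v,a,b\}$, let $u_T\in H_T$ have entries $t_a,t_b,-t_a-t_b$ on the pairs $va,vb,ab$. The derivative of $s_T$ along $\xi$ tends to $-\ell_T(\xi)$. The quotient rule now gives

$$\begin{aligned}
\varepsilon P&\to\bar P=\sum_{T\in\mathcal S_v}y_T\,u_T,\\
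\varepsilon^2P'[\xi]&\to\bar P'[\xi]=\sum_{T\in\mathcal S_v}y_T^2\,\ell_T(\xi)\,u_T,\\
\varepsilon^3P''[\xi,\zeta]&\to\bar P''[\xi,\zeta]=2\sum_{T\in\mathcal S_v}y_T^3\,\ell_T(\xi)\ell_T(\zeta)\,u_T .
\end{aligned}$$

Let $\mathcal L$ list the vectors $\bar P_k'[\xi]$ for all $k$ and $\bar P_k$ for $k\ne1$. These $C-1$ vectors lie in $H^0$ and are polynomial in the numbers $y^k_T$.

**Step 2: independence.** Take bases from Proposition 5(a), and temporarily set $y_T^k=0$ for $T\notin B_k$.

For $k\ne1$, express the vectors of mind $k$ in terms of $u_T^k$, $T\in B_k$. The coefficient matrix is square, with rows $y_T^2\,(1/y_T,\ \ell_T)$. Its last $D(r_k)$ columns are independent, so suitable nonzero $y_T$ make it invertible. For mind $1$ the rows are $y_T^2\ell_T$, and any nonzero values make the matrix invertible.

Thus $\mathcal L$ spans the same space as the $C-1$ vectors $u_T^k$ with $T\in B_k$. Each plane $H_T$ contains at most two of these. If it contains two, they belong to different minds and are not proportional, by algebraic independence. So $\mathcal L$ is independent at this $y$, and hence for all $y$ outside a proper algebraic set.

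Assume now that $C\le M$. Proposition 5(b) and the same argument show that $\mathcal L$ stays independent when any one vector $u^1_{T_0}$ is appended. Fix $y$, with all entries nonzero, for which this holds for every $T_0\in\mathcal S_{v_1}$. There is then a linear functional $\psi$ on $H^0$ such that

$$\psi(\mathcal L)=0,\qquad\psi(u_T^1)\ne0\quad\text{for all }T\in\mathcal S_{v_1}.$$

**Step 3: signs.** Write $D=D(r_1)$. The Cauchy–Binet formula gives

$$\det\psi(\bar P_1'')=2^D\sum_{\substack{S\subseteq\mathcal S_{v_1}\\|S|=D}}\big(\det(\ell_T)_{T\in S}\big)^2\prod_{T\in S}(y^1_T)^3\,\psi(u^1_T).$$

Replace each $y_T^1$ by $\sigma_Ty_T^1$, with $\sigma_T=\pm1$. The list $\mathcal L$ does not change, because it omits $\bar P_1$. We may therefore keep $\psi$.

The determinant becomes a linear combination of the functions $\prod_{T\in S}\sigma_T$. These are linearly independent on the cube of signs, and every basis $S$ has a nonzero coefficient. So some choice of signs makes $\psi(\bar P_1'')$ nondegenerate. Fix that choice.

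**Step 4: leaving the limit.** Call a list of vectors and a vector-valued bilinear form *good* if the list is independent and some functional vanishing on it makes the form nondegenerate. Goodness survives nonzero rescaling of the vectors and the form. It also survives small perturbations, as one sees by projecting the functional orthogonally onto the new annihilator.

The pair $(\mathcal L,\bar P_1'')$ is good in $H^0$. The derivatives of $P$ take values in $H^0$. So for a small fixed $\varepsilon$ we may replace $\bar P_1',\bar P_1''$ by $P_1',P_1''$.

Next append $P_1$, whose first coordinate is $1$. The list stays independent, and the functional extends from $H^0$ to $H$ so as to vanish on $P_1$. Finally, replace the limits for the other minds by their values at a sufficiently small $\varepsilon$. We obtain a real point $(X,U)$ at which the list in (R1) and the form $P_1''$ are good.

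**Step 5: actual weights.** Let $\varphi_0$ be the functional at that point. Let $\varphi(X,U)$ be its orthogonal projection onto the annihilator of the list at a variable point. The Gram determinant of the list and $\det\varphi(P_1'')$ are nonzero rational functions of $(X,U)$. By Proposition 1, both are defined and nonzero for almost all configurations with their true weights. This proves (R1), and (R2) for mind $1$. Any mind can be labeled $1$, so almost every population is regular.

If $C=M+1$, omit $\psi$ and Step 3. Steps 4 and 5, applied to independence alone, give (R1). □

# When a pooled table has one cheapest atlas

**Orientation.** Independent derivatives rule out nearby rivals. A distant rival might still split some minds, merge others or change their dimensions. This part excludes all of these, provided the rival costs no more.

The sets and maps below are definable from real arithmetic and the exponential function. This structure is o-minimal by Wilkie's theorem. We use the following consequences [15].

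- A definable subset of $\mathbb R^C$ is null exactly when it has empty interior, and exactly when its dimension is less than $C$.
- A definable family of nonempty sets has a definable selection.
- A definable map on an open set is twice continuously differentiable on a dense open subset.
- A discrete definable set is finite.
- Definable maps do not raise dimension, and $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$.

Put $r_*=\max_kr_k$ and define the *anchor design*

$$\mathcal D_0=\big\{\{1,a,b\}:\ 2\le a\le r_*+2,\ a<b\le n\big\}.$$

It has at most $D(r_*)+n\le2C$ triples.

**Proposition 7** (Regularity excludes rivals)**.** *Suppose $\mathcal D\supseteq\mathcal D_0$ and an admissible type of cost $C$ has a $\mathcal D$-regular population. Then, for almost every $z$ of this type, every population of cost at most $C$ that matches $p_z$ on $\mathcal D$ is equivalent to $z$.*

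*Proof.* There are finitely many rival types, with dimension zero allowed. Fix one, and mark its parameters and observation map with tildes. Suppose the set of $z$ having an inequivalent rival of this type is not null. Then it contains an open set of regular populations on which such a rival $\tilde z(z)$ can be selected twice continuously differentiably.

Differentiate $\Phi(z)=\tilde\Phi(\tilde z(z))$. Since $d\Phi$ has rank $C$, the rival has cost exactly $C$, the selection is a local diffeomorphism, and

$$W(z)=\operatorname{im}d\tilde\Phi(\tilde z). \tag{4}$$

From now on, regard $z$ as a function of $\tilde z$.

*Changing a rival share moves no true geometry.* Vary $\tilde\pi_j$ alone. The right side of (4) does not depend on the shares, so $P_k'[\zeta]$ stays in a fixed space $W$. Its derivative $P_k''[\dot X_k,\zeta]$ lies in $W$ for all $\zeta$, and (R2) gives $\dot X_k=0$. Differentiating $\Phi=\tilde\Phi$ therefore yields

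$$P(\tilde X_j)=\sum_ka_{jk}P_k,\qquad a_{jk}=\partial\pi_k/\partial\tilde\pi_j. \tag{5}$$

Shrink the open set so that each $a_{jk}$ vanishes either everywhere or nowhere.

*Each true mind belongs to one rival mind.* Differentiate (5) in any rival coordinate outside $\tilde X_j$. This gives

$$0=\sum_k\big(\dot a_{jk}P_k+a_{jk}P_k'[\dot X_k]\big).$$

By (R1), $a_{jk}\dot X_k=0$. So if $a_{jk}\ne0$, then $X_k$ depends locally on $\tilde X_j$ alone. As a component of a local diffeomorphism, $X_k$ is a submersion. Hence at most one $j$ has $a_{jk}\ne0$, and for that $j$,

$$D(\tilde r_j)\ge D(r_k). \tag{6}$$

Substituting (5) into $\Phi=\tilde\Phi$ gives $\pi_k=\sum_j\tilde\pi_ja_{jk}$, so such a $j$ exists. The sets $I_j=\{k:a_{jk}\ne0\}$ are nonempty by (5). They partition the true minds, and

$$\tilde\pi_jP(\tilde X_j)=\sum_{k\in I_j}\pi_kP_k. \tag{7}$$

*No rival mind merges true minds.* Every multiple $q$ of a single mind's table satisfies

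$$q(12\mid123)\,q(13\mid134)\,q(14\mid124)=q(13\mid123)\,q(14\mid134)\,q(12\mid124).$$

These triples lie in $\mathcal D_0$. By (7), the identity holds for $q=\sum_{k\in I_j}\pi_kp_{X_k}$ on an open set of parameters. By analyticity it holds for all shares and configurations, including degenerate ones.

Suppose $|I_j|\ge2$. Give one mind share $1/2$, and place its stimuli $1,2,3,4$ on a line at $0,2\lambda,5\lambda,3\lambda$. Collapse each remaining mind to a point, and give these minds total share $1/2$. As $\lambda\to\infty$, the two sides tend to $\frac23\cdot\frac1{36}$ and $\frac16\cdot\frac1{36}$. This is a contradiction.

*The matched minds are congruent.* After reordering, $I_k=\{k\}$. By (7), the shares agree and the individual tables agree on $\mathcal D$. The total costs are equal, so (6) forces $\tilde r_k=r_k$.

The odds on $\mathcal D_0$ show that $w_e(\tilde X_k)-w_e(X_k)$ equals one constant $\gamma$ on all pairs meeting $\{1,\dots,r_*+2\}$. We remove it by the offset argument of [1]. The centered Gram matrices of these $r_*+2$ stimuli differ by $\gamma/2$ times the identity on the centered subspace. That subspace has dimension $r_*+1>r_k$, so both matrices have least eigenvalue zero there. Hence $\gamma=0$.

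All distances to the first $r_k+1$ points now agree. Those points are affinely independent, so $X_k$ and $\tilde X_k$ are congruent. This contradicts the inequivalence of the rival. □

**Theorem 1** (The identification threshold)**.** *Fix a type with $1\le r_k\le n/20$ for all $k$. Let $C$ be its cost and let $M=2\binom n3$. For almost every population $z$ of this type, the following hold.*

*(a) If $C\le M$, every population of cost at most $C$ with the same pooled table is equivalent to $z$. There is also a design of at most $4C$ triples, depending only on $n$ and the type, on which agreement already implies this.*

*(b) If $C=M+1$, only finitely many inequivalent populations of cost at most $C$ have the same table.*

*(c) If $C\ge M+2$, a continuum of inequivalent populations of the same type have the same table. The same failure occurs on any design with $2|\mathcal D|\le C-2$.*

*Proof.* (a) For the complete design, combine Propositions 6 and 7.

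For the small design, fix one $\mathcal T$-regular population. As coordinates on $H$, take the total share and two entries from each triple. Choose $C$ of them, including the total share, that are independent on $W$. From each remaining coordinate, subtract the combination of chosen coordinates that agrees with it on $W$. The resulting functionals $\varphi$ span the annihilator of $W$.

By (R2), for each $k$ the forms $\varphi(P_k'')$ have trivial common kernel. Some $D(r_k)$ or fewer of them already have trivial common kernel. Let $\mathcal D$ consist of $\mathcal D_0$ and the triples of all coordinates used. Then $|\mathcal D|\le2C+C+\sum_kD(r_k)\le4C$. The fixed population is $\mathcal D$-regular, so Proposition 7 applies.

(b) Here $\dim H=C$, and $\Phi$ is a local diffeomorphism almost everywhere by Proposition 6. A cheaper rival type has null image. A rival type of cost $C$ has a null set of critical values, by Sard's theorem. For almost every $z$, the point $\Phi(z)$ avoids these null sets. Its fibres are then discrete and definable, hence finite.

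(c) The analytic map $\Phi$ has constant rank on an open set with null complement. That rank is at most $2|\mathcal D|+1<C$. Its fibres there have positive dimension and preserve the total share, while each framed population has only finitely many equivalent representatives in $\Omega$. □

By (c), the design in (a) is within a constant factor of the smallest possible. Also, the analyst need not be told the number of minds or their dimensions. Under (a), the true population is the unique cheapest explanation of the table.

## The number of minds a table can hold

**Corollary 1** (Capacity)**.** *Let $1\le r\le n/20$ and*

$$K_*=\left\lfloor\frac{n(n-1)(n-2)}{3\big(nr-\binom{r+1}2+1\big)}\right\rfloor .$$

*For $K\le K_*$, almost every population of $K$ minds of dimension $r$ is identified among populations of at most $K$ minds of dimension at most $r$. For $K>K_*$, almost every such population is not identified, except possibly when $Kc(r)=M+1$.*

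*Proof.* Apply Theorem 1 with $C=Kc(r)$. □

For fixed $r$, the exceptional equality is possible for only finitely many $n$. Indeed, $3(M+1)=n^3-3n^2+2n+3$ has no rational root, so division by the linear polynomial $c(r)$ in $n$ leaves a nonzero constant remainder.

For $r=2$ the equality never holds, since $c(2)$ is even and $M+1$ is odd. The planar capacity is therefore exactly $\lfloor n(n-2)/6\rfloor$ for every $n\ge40$. At the size of the THINGS embedding [16], with $n=1854$ and $r=66$, the formula gives $K_*=17{,}650$. That figure refers to an exact, complete table.

### Finite-data interpretation

**Theorem 2** (Stability and estimation)**.** *Take an admissible type with $C\le M$, and let $\mathcal D$ be either design in Theorem 1(a). For almost every $z$ there are constants $\eta_0,\Lambda>0$ with the following property. Any population of cost at most $C$ whose probabilities on $\mathcal D$ are all within $\eta\le\eta_0$ of $p_z$ has, after reordering, the type of $z$. Its shares and squared distances are within $\Lambda\eta$ of those of $z$.*

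*Consequently, suppose each triple in $\mathcal D$ receives $m$ independent responses from $p_z$. For $0<\alpha<1$, put*

$$\eta_m=\sqrt{\frac{\log(6|\mathcal D|/\alpha)}{2m}} .$$

*Choose any population of least cost whose probabilities are within $\eta_m$ of the observed frequencies. If $2\eta_m\le\eta_0$, then with probability at least $1-\alpha$ it has the correct number of minds, the correct dimensions, and errors at most $2\Lambda\eta_m$.*

*Proof.* For each rival type, map its parameter domain $\tilde\Omega$ onto a bounded set by applying $x\mapsto x/\sqrt{1+x^2}$ to every coordinate. Let $\Gamma$ be the graph of $\tilde\Phi$ in these coordinates, and let $E$ be the projection of $\overline\Gamma\setminus\Gamma$ to $H$. Then $E$ is invariant under positive scaling and has dimension less than $C$. Since $\Phi$ is an immersion almost everywhere, $\Phi^{-1}(E)$ is null.

Take a regular $z$ that avoids these finitely many null sets and satisfies Theorem 1(a). If no constants work, there is a sequence of rivals whose tables converge to $p_z$ and which violate the conclusion with $\Lambda\to\infty$. Pass to a subsequence of one type. Because $\Phi(z)\notin E$, a further subsequence converges inside $\tilde\Omega$.

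The limit has the table of $z$, so it equals $z$ after reordering and coordinate sign changes. Near $z$, injectivity of $d\Phi(z)$ bounds parameter error by a constant times table error. This is a contradiction.

For the estimator, Hoeffding's inequality [17] and a union bound put all $3|\mathcal D|$ frequencies within $\eta_m$ of their means with probability at least $1-\alpha$. On that event $z$ is feasible. The chosen population therefore costs at most $C$, and its probabilities are within $2\eta_m$ of $p_z$. □

The proof gives no bound on $\Lambda$ or $1/\eta_0$. Both may be very large near the threshold.

## What a pooled table cannot identify

Some restriction on rivals is necessary. By [1], any mind can be replaced by one of dimension $n-1$ with the same probabilities. The exceptional null set is necessary too, even far below capacity.

**Proposition 8** (Eight minds can hide)**.** *For $1\le r\le n/20$, there are two populations of eight minds of dimension $r$ that have the same pooled table and no geometry in common.*

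*Proof.* Fix stimuli $5,\dots,n$ in affinely spanning positions. Give each of the first four stimuli two distinct positions. This defines sixteen pairwise noncongruent minds indexed by $\{0,1\}^4$. Give equal shares to the even strings in one population and to the odd strings in the other. Any three bits are uniformly distributed in both populations, and the probabilities on a triple depend on at most three bits. □

Minds assembled from interchangeable parts can thus be indistinguishable after pooling. Theorem 1 shows that, for admissible types with $C\le M$, all ambiguities with rivals of no greater cost are confined to a null set.

## References and source scope

[**1**] Architect X13 (2026). *Qualia-Space Models: Identifiable geometries of reported distinctions.* Frontier Research Collection FR-15, version 2.0.

Scope: The response law, the one-mind theorem and the offset argument used in Proposition 7.

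[**2**] Ashby, F. G., Maddox, W. T., and Lee, W. W. (1994). On the dangers of averaging across subjects when using multidimensional scaling or the similarity-choice model. *Psychological Science* 5, 144–151.

Scope: Motivation; distortion of similarity structure by averaging.

[**3**] Carroll, J. D., and Chang, J.-J. (1970). Analysis of individual differences in multidimensional scaling via an N-way generalization of "Eckart–Young" decomposition. *Psychometrika* 35, 283–319.

Scope: Person-indexed data with shared axes.

[**4**] Amid, E., and Ukkonen, A. (2015). Multiview triplet embedding: Learning attributes in multiple maps. *ICML*, PMLR 37.

Scope: Algorithmic precedent for fitting several maps to triplets.

[**5**] Chierichetti, F., Kumar, R., and Tomkins, A. (2018). Learning a mixture of two multinomial logits. *ICML*, PMLR 80.

Scope: Two components with equal shares.

[**6**] Tang, W. (2020). Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204.

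Scope: Two components with general shares.

[**7**] Zhang, X., Zhang, X., Loh, P.-L., and Liang, Y. (2022). On the identifiability of mixtures of ranking models. arXiv:2201.13132.

Scope: Closest mixture theorem; two components, including three-item menus with unknown shares.

[**8**] Oh, S., and Shah, D. (2014). Learning mixed multinomial logit model from ordinal data. arXiv:1411.0073. Zhao, Z., Piech, P., and Xia, L. (2016). Learning mixtures of Plackett–Luce models. arXiv:1603.07323.

Scope: More components, from linked comparisons or rankings.

[**9**] Alexander, J., and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry* 4, 201–222.

Scope: Classical analogue of the threshold; not used in the proofs.

[**10**] Massarenti, A., and Mella, M. (2022). Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.

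Scope: Theorem 1.5, on identifiability from non-defectivity; not used in the proofs.

[**11**] Chiantini, L., and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications* 33, 1018–1037. Chiantini, L., Ottaviani, G., and Vannieuwenhoven, N. (2014). An algorithm for generic and low-rank specific identifiability of complex tensors. Same journal, 35, 1265–1287.

Scope: Origin of the second-derivative condition (R2).

[**12**] Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra* 212, 349–363.

Scope: Rank bounds from a different degeneration and packing.

[**13**] Villányi, S. (2023). Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. arXiv:2312.02028.

Scope: Precedent for random vertex addition in rank estimates.

[**14**] Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87.

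Scope: Criterion (2), the intersection of a direct sum with a partition matroid.

[**15**] Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094. van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Scope: The facts listed before Proposition 7.

[**16**] Hebart, M. N., et al. (2023). THINGS-data, a multimodal collection of large-scale datasets for investigating object representations in human brain and behavior. *eLife* 12, e82580.

Scope: Illustrative values of $n$ and $r$ only; no data are analyzed here.

[**17**] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Scope: The bound $2\exp(-2m\eta^2)$ on the probability that one frequency errs by more than $\eta$.
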